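# A Generic Hopf–Rinow Theorem in Separable Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

Consider a separable superreflexive Banach space, or a closed connected uniformly $C^{1,1}$ submanifold of one, of infinite dimension. Give it a reversible Finsler metric that is bounded below, and is bounded and uniformly continuous on bounded sets. We show that, after multiplication of the metric by a generic uniformly continuous factor, every two points are joined by a shortest curve. The factor can be taken arbitrarily close to 1 and does not depend on the end points.

Keywords: Existence of solutions, perturbation method, Hopf–Rinow theorem, measure of non-compactness

2020 Mathematics Subject Classification: Primary 49J27; Secondary 46N10, 53C22, 58B20

## 1. Introduction

In this paper one small perturbation of the integrand is shown to solve a variational problem for all boundary data at once.

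A closed connected subset $M$ of a Banach space $X$ will be called a *uniform submanifold* if, for some $r_0>0$, there is a retraction $\pi$ of $\{x: d(x,M)<r_0\}$ onto $M$ with bounded and Lipschitz Fréchet derivative, and $D\pi(x)$ has infinite rank for all $x\in M$. Examples are $X$ itself, when $\dim X=\infty$, and the ellipsoids $\{\|Sx\|=1\}$ in $\ell_2$, where $S$ is an isomorphism. We write $BUC(M)$ for the space of bounded uniformly continuous real functions on $M$ with the supremum norm.

**Theorem 1.1.** *Let $M$ be a uniform submanifold of a separable superreflexive space $X$. Let $F:M\times X\to[0,\infty)$ be bounded and uniformly continuous on bounded sets. Suppose that each $F(x,\cdot)$ is a norm and that $F(x,v)\ge c\|v\|$ for some $c>0$.*

*There is a dense $G_\delta$ set of functions $g\in BUC(M)$ such that, for all $a,b\in M$, the problem*

$$
\begin{cases}\displaystyle\int_0^1 e^{g(u(t))}F(u(t),u'(t))\,dt\to\min\\[2mm] u:[0,1]\to M \text{ Lipschitz},\quad u(0)=a,\quad u(1)=b\end{cases}\tag{1}
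$$

*has a solution. Moreover, each minimising sequence of constant speed curves has a subsequence converging uniformly to a solution.*

For action integrals this gives the following result, with no convexity assumption on the potential.

**Corollary 1.2.** *Let $(X,\|\cdot\|)$ be an infinite-dimensional separable superreflexive space, let $f:X\to[0,\infty)$ be uniformly continuous on bounded sets, and let $\varepsilon\in(0,1)$. There is a continuous $\tilde f$ with $f\le\tilde f\le(1+\varepsilon)f+\varepsilon$ such that:*

*(i) for all $a\ne b$, the integral $\int_0^T(\|u'\|^2+\tilde f(u))\,dt$ attains its minimum over all $T>0$ and all absolutely continuous $u$ with $u(0)=a$, $u(T)=b$;*

*(ii) if the value $\tilde f(0)$ is reset to $0$, which leaves a lower semicontinuous potential, then for every $a$ the integral $\int_0^\infty(\|u'\|^2+\tilde f(u))\,dt$ attains its minimum subject to $u(0)=a$.*

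Our starting point is the theorem of Ivanov and Zlateva [11]. They solve the infinite horizon problem with a convex potential by a small change of the norm. Non-convex functionals are treated in [12] and by Belcheva and Zlateva [2]. In these results the boundary data are fixed before the perturbation is chosen.

Parametric variational principles do not remove this dependence. Those of [7, 9] assume convexity and let the perturbation vary with the parameter, while that of [15] reaches a residual set of parameters. In general one cannot reach all parameters. Indeed, for a bounded sequence $(g_n)$ the problem $\min_n(z_n+g_n)$, with parameter $z\in c_0$, has no solution when $z_n=(\liminf g-g_n)^++1/n$.

On the geometric side, Grossman [10] found an ellipsoid in $\ell_2$ with two points that no shortest curve joins; see also Atkin [1]. So the perturbation in Theorem 1.1 cannot be omitted. Ekeland [8] proved that on a complete Hilbert manifold a given point is joined by a shortest curve to a generic point. The closest result on all pairs of points is due to Maier [13]. He shows that every conformal class of smooth strong metrics on a connected separable Hilbert manifold contains a smooth complete metric with shortest curves between all pairs. His factor is chosen large, to force weak lower semicontinuity of the energy. In Theorem 1.1 the good metrics come arbitrarily close to the given one and are generic. Their minimising sequences are compact in norm, and no Hilbert structure is needed.

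Our theorem does not contain these earlier results. We need superreflexivity and uniform continuity, which [2, 11] do not, and we perturb the potential instead of the norm. Unlike [13], we need uniform bounds on the geometry, and our factor need not be smooth.

We use the Baire category scheme of Deville, Godefroy and Zizler [5]. From [11] we take the ideas of running it with a measure of non-compactness and of penalising the distance to finite-dimensional subspaces. The main new step is Theorem 3.1.

## 2. Preliminaries

### 2.1. Notation

The assumptions of Theorem 1.1 are stable under renorming. So we assume that $\|\cdot\|$ is uniformly convex and uniformly smooth, see [6, Chapter IV]. Its unit ball and sphere are $B_X$ and $S_X$. For $Q\subset X$ we put

$$\alpha(Q)=\inf\{\eta>0:\ Q\subset Q_0+\eta B_X\text{ for some compact }Q_0\}.$$

All curves are Lipschitz and lie in $M$. The length of $\gamma$ in the norm is $|\gamma|$.

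For $z\in M$ the operator $D\pi(z)$ is a projection, and it fixes the velocity at $z$ of any curve. If $u,u'$ are within $\rho<r_0$ of $z$, then

$$\pi(u')-\pi(u)=D\pi(z)(u'-u)+O(\rho\|u'-u\|).\tag{2}$$

Hence close points $p,q\in M$ are joined by the *short arc* $t\mapsto\pi(p+t(q-p))$, whose velocity is $q-p+O(\|q-p\|^2)$. Fix $o\in M$, and let $M_n$ consist of the points joined to $o$ by a curve of length at most $n$. By connectedness, $M=\bigcup M_n$.

An *integrand* is a function $L:M\times X\to[0,\infty)$ with $L(x,tv)=|t|L(x,v)$ which, on $M\times S_X$, is uniformly continuous and lies between two positive constants. It is *convex* if it is convex in $v$. We write $L(\gamma)=\int L(\gamma,\gamma')$, and $d_L(x,y)$ for the infimum of $L(\gamma)$ over the curves from $x$ to $y$.

A curve from $x$ to $y$ is a *$\delta$-minimiser* if $L(\gamma)\le d_L(x,y)+\delta$. Its subarcs are then $\delta$-minimisers as well. The union of all $\delta$-minimisers from $x$ to $y$ is denoted by $\Omega_L(x,y,\delta)$.

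If $F$ is a convex integrand and $\gamma$ joins $p$ to $q$, where $\|p-q\|\le3\ell$, then

$$F(\gamma)\ge(1-o(1))F(p,q-p)\quad\text{uniformly as }\ell\to0.\tag{3}$$

This is trivial unless $|\gamma|=O(\ell)$. In that case one freezes the first variable and uses convexity.

### 2.2. Regular integrands

A convex integrand $F$ is *regular* if $F(x,\cdot)\le e^{\Lambda\|x-y\|}F(y,\cdot)$ for some $\Lambda$, and the norms $F(x,\cdot)$ are uniformly convex and uniformly smooth with moduli independent of $x$. For regular $F$ the term $o(1)$ in (3) is $O(\ell)$.

**Lemma 2.1.** *For each convex integrand $F$ and $\varepsilon>0$ there is a regular integrand between $e^{-\varepsilon}F$ and $e^{\varepsilon}F$.*

**Proof.** Put $F_1(x,v)=\sup_{y\in M}e^{-\Lambda\|x-y\|}F(y,v)$. It satisfies the required inequality in $x$, and $F_1/F\to1$ uniformly as $\Lambda\to\infty$. Using stars for dual norms, define

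$$F_2^2=F_1^2+t\|\cdot\|^2,\qquad (F_3^*)^2=(F_2^*)^2+t(\|\cdot\|^*)^2.$$

Both operations preserve the inequality in $x$. The norms $F_2$ are uniformly convex, so the norms $F_2^*$ are uniformly smooth. Thus $F_3^*$, and with it $F_3$, is both uniformly convex and uniformly smooth, with moduli independent of $x$. Take $\Lambda$ large and $t>0$ small. □

### 2.3. Separated arcs

**Lemma 2.2.** *There is $C=C(M)$ with the following property. Let $\ell>0$ be small, $R=\ell^2$ and $0<\tau\le R/10$. Let the pairs $(a_k,b_k)$, $k\ge1$, be dense in $\{(a,b)\in M^2:0<\|a-b\|\le\ell\}$.*

*Then there are curves $c_k:[0,1]\to M$ with images $G_k$, finite-dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union in $X$, and norm one functionals $e_k^*$ vanishing on $E_{k-1}$, such that*

*(a) $\|c_k(0)-a_k\|\le CR$ and $\|c_k'-(b_k-a_k)\|\le C\ell\|b_k-a_k\|$;*

*(b) $e_k^*\ge R$ on $G_k$, and $G_k\subset E_k+\tau B_X$.*

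**Proof.** Given $E_{k-1}$, let $E=E_{k-1}+\operatorname{span}\{a_k,b_k\}$. Take finitely many norm one functionals whose maximum is at least $\|\cdot\|/2$ on $E$, and a unit vector $e$ in the range of $D\pi(a_k)$ on which they all vanish. For $y\in E$,

$$\|e-y\|\ge\max\{\|y\|/2,\,1-\|y\|\}\ge1/3.$$

So some norm one functional $e_k^*$ vanishes on $E$ and has $e_k^*(e)\ge1/3$. Put

$$c_k(t)=\pi\big(a_k+t(b_k-a_k)+C_0Re\big).$$

If $C_0R\le\ell$, then by (2) the retraction moves this point by $O(R)$, with a constant independent of $C_0$. A large $C_0$ therefore gives $e_k^*\ge R$ on $G_k$. Property (a) follows because $D\pi$ is Lipschitz. Finally, let $E_k$ contain $E$, a finite $\tau$-net of $G_k$, and the $k$-th term of a dense sequence in $X$. □

Put $G=\bigcup G_k$. The sets $Z_k=\{x\in M:d(x,G_k)\le\tau\}$ are called *zones*. By (b), their mutual distances are at least $R/2$. A curve is *free* if $d(\cdot,G)\ge\tau$ along it.

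A curve that meets a zone can be decomposed into finitely many *stays*, with free pieces before, between and after them. The $\nu$-th stay has both ends in a zone $Z_{k_\nu}$ and meets no other zone, and $k_\nu\ne k_{\nu+1}$. To obtain the stays, run from the first entry into a zone to the last point in it before another zone is reached, and repeat. Pieces may reduce to points. A free piece between two stays has length at least $R/2$.

### 2.4. Conformal approximation

In finite dimension, Finsler distances can be approximated by conformally Euclidean ones [3, 4]. We need a version of this in infinite dimension.

We use Maurey's lemma, see [14]. In a uniformly smooth space, given $C,\sigma>0$, there is $m$ such that each point of the closed convex hull of a set bounded by $C$ is within $\sigma$ of an average of $m$ points of that set.

**Lemma 2.3.** *Let $F$ be a convex integrand, and let $L$ be an integrand with $e^{-\varepsilon}F\le L\le e^\varepsilon F$. For each $\lambda>0$ there is $g\in BUC(M)$ with $\|g\|_\infty\le\varepsilon$ and*

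$$|d_{e^gF}-d_L|\le\lambda(1+d_L)\quad\text{on }M\times M.$$

**Proof.** Apply Lemma 2.2 with $\tau=\ell^3$. All $o(\cdot)$ terms below are uniform as $\ell\to0$. Let $v_k=b_k-a_k$ and define $g_k\in[-\varepsilon,\varepsilon]$ by $e^{g_k}F(a_k,v_k)=L(a_k,v_k)$. Put

$$g=\varepsilon-\sum_k(\varepsilon-g_k)\big(1-d(\cdot,G_k)/\tau\big)^+,\qquad H=e^gF.$$

The function $g$ is Lipschitz and $\|g\|_\infty\le\varepsilon$.

*Lower estimate.* Let $\gamma$ join $x$ to $y$. On its free pieces $H\ge L$. Consider a stay with ends $p,q\in Z_k$, lying within $\tau$ of $c_k(t)$ and $c_k(t')$. Along it $g\ge g_k$. By (3) and (a), its $H$-cost is at least

$$(1-o(1))|t'-t|L(a_k,v_k)-O(\tau).$$

Travelling along $c_k$ gives $d_L(p,q)\le(1+o(1))|t'-t|L(a_k,v_k)+O(\tau)$. There are at most $1+2|\gamma|/R$ stays, and $\tau/R\to0$. Hence $d_L\le(1+o(1))d_H+o(1)$.

*Upper estimate.* Travelling along a suitable $c_k$, we get

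$$d_H(p,q)\le L(p,q-p)+o(\ell)\qquad\text{if }\|p-q\|\le\ell.\tag{4}$$

Fix $\sigma>0$ and take $m$ from Maurey's lemma for $X\oplus_2\mathbb R$. Let $\gamma_0$ be a unit speed curve of length $m\ell/2$ from $p$ to $q$. There are velocities $u_1,\dots,u_m$ of $\gamma_0$ such that the average of the pairs $(u_i,L(p,u_i))$ is within $\sigma$ of the mean of $(\gamma_0',L(p,\gamma_0'))$. Put $p_0=p$ and

$$p_i=\pi\big(p+\tfrac\ell2(u_1+\dots+u_i)\big).$$

By (2), $p_i-p_{i-1}=\frac\ell2u_i+o(\ell)$, and so $\|p_m-q\|\le(\sigma+o(1))|\gamma_0|$. Now (4) yields

$$d_H(p,q)\le L(\gamma_0)+(C\sigma+o(1))|\gamma_0|,$$

with $C$ independent of $\sigma$ and $\ell$. Cut an arbitrary curve into such pieces and one shorter remainder. We obtain $d_H\le(1+C'\sigma+o(1))d_L+o(1)$. It remains to choose first $\sigma$ and then $\ell$ small. □

### 2.5. Selection Lemma

An infinite family of affine functions cannot, in general, be replaced by a finite one near a subspace. The next lemma says that the replacement works at one of $m$ scales. Its counting argument is of the kind used to bound Szlenk indices by uniform convexity.

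**Lemma 2.4.** *Let $Y$ be uniformly smooth, $K>0$ and $\sigma\in(0,1/2]$. There is $m=m(Y,K,\sigma)$ with the following property.*

*Fix $\lambda>0$ and $\zeta\in Y$. To each finite-dimensional subspace $V\ni\zeta$, and each family $\mathcal A$ of $K$-Lipschitz affine functions that is bounded at $\zeta$, one can assign a finite subfamily $\operatorname{Sel}(\mathcal A,V)$ so that the following holds. If*

$$\zeta\in V_1\subset\dots\subset V_m,\qquad \mathcal A_1\supset\dots\supset\mathcal A_m\ni f,$$

*and if $\|\xi-\zeta\|\le1$, $0<s\le1$ and $d(\xi,V_j)\le s_j:=\sigma^js$ for all $j\le m$, then for some $j\le m$ and some $f'\in\operatorname{Sel}(\mathcal A_j,V_j)$*

$$f'(\xi)\le f(\xi)+\lambda+(1+4K)\sigma s_j.$$

**Proof.** As $Y^*$ is uniformly convex, there is $\beta>0$ such that

$$\|(y^*+z^*)/2\|\le\max\{\|y^*\|,\|z^*\|\}-2\beta$$

whenever $\|y^*\|,\|z^*\|\le K$ and $\|y^*-z^*\|>\sigma$. Take $m>K/\beta$.

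The restrictions to $V$ of the members of $\operatorname{co}\mathcal A$ form a bounded subset of a finite-dimensional space. Using small half-open cubes, split $\operatorname{co}\mathcal A$ into finitely many convex cells, so that functions in one cell differ by at most $\lambda/m$ on $V\cap(\zeta+2B_Y)$. In each cell choose a representative whose slope has norm less than $\beta$ plus the infimum of these norms over the cell. Let $\operatorname{Sel}(\mathcal A,V)$ be a finite subfamily of $\mathcal A$ whose convex hull contains all representatives.

Let $Pf$ be the representative of the cell of $f$. Since $(f+Pf)/2$ is in the same cell,

$$\|D(Pf)-Df\|\le\sigma\qquad\text{or}\qquad\|D(Pf)\|<\|Df\|-\beta.$$

Let $P_j$ correspond to $(\mathcal A_j,V_j)$. Put $f_{m+1}=f$ and $f_j=P_jf_{j+1}$ for $j=m,\dots,1$. The second alternative cannot occur $m$ times, so $\|Df_j-Df_{j+1}\|\le\sigma$ for some $j$. Comparing $\xi$ with a nearest point of $V_i$, we have for all $i\le m$

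$$|f_i(\xi)-f_{i+1}(\xi)|\le\lambda/m+\|Df_i-Df_{i+1}\|\,s_i.$$

Summation over $i\ge j$ gives $f_j(\xi)\le f(\xi)+\lambda+\sigma s_j+4K\sigma s_j$. Finally, $f_j$ is a convex combination of members of $\operatorname{Sel}(\mathcal A_j,V_j)$, and one of them is at most $f_j(\xi)$ at $\xi$. □

## 3. Variational principle

**Theorem 3.1.** *Let $M$ be as in Theorem 1.1 and let $F$ be a regular integrand. For all $n\in\mathbb N$, $\varepsilon\in(0,1/2)$ and $\eta>0$ there are $\delta>0$ and an integrand $L$ with $(1-\varepsilon)F\le L\le(1+\varepsilon)F$ such that*

$$\alpha\big(\Omega_L(x,y,\delta)\big)\le\eta\qquad\text{for all }x,y\in M_n.$$

The plan is to make the arcs $G_k$ cheap, so that almost minimisers have to follow them, and to charge a small toll for approaching an arc. From a given point, arcs of very high index cost the full toll, while suitable earlier arcs come with a rebate. The Selection Lemma provides a route through earlier arcs whose extra cost is less than the rebate.

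In this section $C$ denotes constants depending only on $M,F,n,\varepsilon$. We apply Lemma 2.2 with

$$R=\ell^2,\qquad\tau=\ell^4,$$

where $\ell$ will be chosen small.

**Lemma 3.2.** *There is $A=A(M,F,n,\varepsilon)\ge1$ such that the following holds for small $\ell$. Let $L$ be an integrand with $(1-\varepsilon)F\le L\le(1+\varepsilon)F$. Suppose that $L=(1-\varepsilon)F$ at the points of $G$, and $L\ge(1-\varepsilon/2)F$ where $d(\cdot,G)\ge\tau$.*

*If $\gamma$ is a subarc of an $R$-minimiser with ends in $M_n$, then $\gamma$ lies in $AB_X$, its free subarcs have length at most $AR$, and it has at most $A/\ell$ stays.*

**Proof.** Clearly $|\gamma|\le C$ and $\gamma\subset CB_X$. Let $\gamma_0$ be a subarc of length at most $\ell$, with ends $p,q$. Travelling along a suitable $c_k$ and using (3), we get

$$d_L(p,q)\le(1-\varepsilon)F(p,q-p)+CR\le(1-\varepsilon)F(\gamma_0)+CR.\tag{5}$$

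If $\gamma_0$ is free, then also $(1-\varepsilon/2)F(\gamma_0)\le d_L(p,q)+R$, so $|\gamma_0|\le CR$. Since $CR<\ell$, this bound holds for every free subarc.

Now cut $\gamma$ into at most $C/\ell$ arcs of length at most $\ell$. By (5), $L(\gamma)\le(1-\varepsilon)F(\gamma)+C\ell$. Thus the free pieces have total length at most $C\ell$. Those between stays have length at least $\ell^2/2$, which bounds the number of stays. □

**Proof of Theorem 3.1.**

*Step 1. Constants.* Let $\theta=1/(12A)$. Write $D_vF$ for the derivative in the second variable. By uniform convexity there is $\kappa\in(0,1)$ such that $\kappa\|v\|\le\frac\varepsilon2F(x,v)$ for all $x,v$, and

$$F(x,u)\ge D_vF(x,v)u+2\kappa\qquad\text{if }u,v\in S_X,\ \|u-v\|\ge\theta/4.\tag{6}$$

Let $Y=X\oplus_2X$, and let $K$ be a common Lipschitz constant on $Y$ of the functions $(x,y)\mapsto F(p,p-x)+F(q,q-y)$, $p,q\in M$. Fix $\sigma\in(0,1/2]$ with $(3+4K)\sigma\le\kappa/8$, and take $m$ from Lemma 2.4. Put

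$$s=\rho R,\qquad s_j=\sigma^js,\qquad\delta=\kappa s_m/48.$$

Here $\rho\in(0,\theta/32]$ is so small that

$$F(x,v+z)\le F(x,v)+D_vF(x,v)z+\delta/2\qquad\text{if }\|v\|\ge R/2,\ \|z\|\le s.\tag{7}$$

Uniform smoothness and homogeneity allow this with $\rho$ independent of $\ell$, since $\delta/s$ is already fixed. So $\delta$ and the $s_j$ are fixed multiples of $\ell^2$. From now on $\ell$ is small compared with all these constants, and $2AR\le\eta$.

*Step 2. The integrand.* Take a smooth, non-decreasing, 1-Lipschitz function $h$ on $[0,\infty)$ with

$$h=0\text{ on }[0,2\ell^3],\qquad h(t)\ge t/2\text{ on }[s_{m+1},s],\qquad h=s\text{ on }[2s,\infty).$$

Let $0=N_0<N_1<\cdots$ be integers, to be chosen in Step 5. An index $k$ has *level* $i$ if $N_{i-1}<k\le N_i$. Put

$$\psi_{-1}\equiv s,\qquad\psi_i=h\big(d(\cdot,E_{N_i})\big)\quad(i\ge0),\qquad\varphi_k=\psi_{i-2}\quad\text{for }k\text{ of level }i.$$

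The modulus of smoothness of a quotient of $X$ is at most that of $X$. So the $\psi_i$ are 1-Lipschitz and have uniformly equicontinuous derivatives.

Let $W_k=\{x\in M:d(x,G_k)\le\ell^3\}\supset Z_k$. By Lemma 2.2(b),

$$\text{on }W_k:\qquad D\psi_i=0,\qquad\psi_i=\begin{cases}0&\text{if the level of }k\text{ is at most }i,\\ s&\text{otherwise.}\end{cases}\tag{8}$$

Take an odd Lipschitz function $\omega_1:\mathbb R\to[-1,1]$ that equals $0$ on $[0,\theta]$ and $1$ on $[2\theta,\infty)$. Take a Lipschitz function $\omega_2:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\theta/2]$ and $0$ on $[\theta,\infty)$. For $u\in S_X$ put

$$\chi_k(u)=\omega_1(e_k^*(u))\,\omega_2(d(u,E_k)).$$

If $\chi_k(u)\ne0$ and $k'>k$, then $|e_{k'}^*(u)|\le d(u,E_k)<\theta$. Thus at most one $\chi_k(u)$ is non-zero. Define, for $v\neq0$,

$$T(x,v)=\sum_k\chi_k(v/\|v\|)\,D\varphi_k(x)v,$$

$$L(x,v)=\Big(1-\varepsilon\big(1-d(x,G)/\tau\big)^+\Big)F(x,v)+\kappa T(x,v).$$

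The function $T$ is even in $v$ and uniformly continuous on $M\times S_X$. It satisfies $|T(x,v)|\le\|v\|$, and by (8) it vanishes for $x\in\bigcup W_k$. So $L$ is an integrand to which Lemma 3.2 applies. On each $W_k$ it does not depend on the $N_i$.

We call a curve *good* if it is a subarc of a $\delta$-minimiser for $L$ with ends in $M_n$. Note that $\delta\le R$.

*Step 3. The cost of reaching a zone.* Suppose that

$$p\in M,\qquad q\in Z_k,\qquad d(p,E_{k-1})\le s,\qquad\|q-p\|\le2AR.\tag{9}$$

We claim that every free curve $\gamma$ from $p$ to $q$ with $|\gamma|\le AR$ satisfies

$$L(\gamma)\ge F(q,q-p)+\kappa(s-\varphi_k(p))-CR^2,\tag{10}$$

and that

$$d_L(p,q)\le F(q,q-p)+\kappa(s-\varphi_k(p))+CR^2.\tag{11}$$

Indeed, $e_k^*(q-p)\ge R/2$ and $d(q-p,E_k)\le2s$. So the unit vector $v=(q-p)/\|q-p\|$ has $e_k^*(v)\ge3\theta$ and $d(v,E_k)\le\theta/4$. Consequently $T(x,u)=D\varphi_k(x)u$ for all unit $u$ within $\theta/4$ of $v$. This applies to the directions of the short arc from $p$ to $q$. As $L\le F+\kappa T$ and $\varphi_k(q)=s$, we get (11).

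For the remaining directions we use (6). Altogether,

$$F(q,u)+\kappa T(x,u)\ge D_vF(q,v)u+\kappa D\varphi_k(x)u\qquad\text{for all }x,u.$$

Along $\gamma$ we have $L=F+\kappa T$ and $F(\gamma,\gamma')\ge F(q,\gamma')-CR\|\gamma'\|$. Integration gives (10).

In particular, (9) holds for points of two different zones at distance at most $AR$, if $q$ is the one in the zone of higher index. By (8), the toll $\kappa(s-\varphi_k(p))$ is then $\kappa s$ if the two levels differ by at least $2$, and $0$ otherwise. Since $L$ is even, the direction of travel does not matter.

*Step 4. Itineraries.* For $p,q\in Z_k$ let $\Delta_k(p,q)$ be the infimum of $L(\gamma)$ over the curves in $W_k$ from $p$ to $q$. It is at most $C\ell$ and does not depend on the $N_i$.

A stay of a good curve, with ends $p,q\in Z_k$, costs at least $\Delta_k(p,q)$. To see this, consider its finitely many excursions from $Z_k$ that leave $W_k$. Such an excursion $\gamma_0$ is free, and $\ell^3\le|\gamma_0|\le AR$. It costs at least $(1-\varepsilon/2)F(\gamma_0)$. By (3) and Lemma 2.2(a), its ends can be joined inside $W_k$, through $G_k$, at cost at most

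$$(1-\varepsilon+C\ell)F(\gamma_0)+C\ell^4.$$

This is smaller when $\ell$ is small, so all these excursions can be removed.

An *itinerary* $J$ is a sequence $(k_\nu,p_\nu,q_\nu)_{\nu=1}^r$ with

$$1\le r\le A/\ell,\qquad p_\nu,q_\nu\in Z_{k_\nu},\qquad k_\nu\ne k_{\nu+1},\qquad\|p_{\nu+1}-q_\nu\|\le AR.$$

By Lemma 3.2, the stays of a good curve form an itinerary. Let $w(J)$ be the number of $\nu<r$ for which the levels of $k_\nu$ and $k_{\nu+1}$ differ by at least $2$. For an integer $w$ define a convex function on $Y$ by

$$\Phi_{J,w}(x,y)=F(p_1,p_1-x)+F(q_r,q_r-y)+\sum_{\nu\le r}\Delta_{k_\nu}(p_\nu,q_\nu)+\sum_{\nu<r}F(q_\nu,p_{\nu+1}-q_\nu)+\kappa sw,$$

and put $\Phi_J=\Phi_{J,w(J)}$.

Suppose that $(x,p_1,k_1)$ and $(y,q_r,k_r)$ satisfy (9). The errors in Step 3 add up to at most $CR^2/\ell=C\ell^3\le\delta$. Therefore

$$d_L(x,y)\le\Phi_J(x,y)+\kappa\big(2s-\varphi_{k_1}(x)-\varphi_{k_r}(y)\big)+\delta.\tag{12}$$

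If, in addition, $J$ is the itinerary of a good curve $\gamma$ from $x$ to $y$, then

$$L(\gamma)\ge\Phi_J(x,y)+\kappa\big(2s-\varphi_{k_1}(x)-\varphi_{k_r}(y)\big)-\delta.\tag{13}$$

*Step 5. Choice of the levels.* Define $w_i(J)$ in the same way as $w(J)$, after replacing all levels greater than $i+1$ by $i+1$. It depends only on $J$ and $N_0,\dots,N_i$. Moreover,

$$w_i(J)\le w_{i+1}(J)\le w(J),\qquad w_i(J)=w(J)\ \text{ if all }k_\nu\le N_{i+1}.\tag{14}$$

Suppose that $N_0,\dots,N_i$ have been chosen. Put $Y_i=E_{N_i}\times E_{N_i}$. Choose a finite $s_1$-net $\mathcal B_i$ of $Y_i\cap(2A+1)B_Y$, containing $\mathcal B_{i-1}$ if $i\ge1$.

For $\zeta=(\zeta',\zeta'')\in\mathcal B_i$, let $\mathcal A_i(\zeta)$ consist of the affine functions tangent at $\zeta$ to those $\Phi_{J,w}$ for which

$$k_1,k_r>N_i,\qquad\|p_1-\zeta'\|,\ \|q_r-\zeta''\|\le AR+s,\qquad w_i(J)\le w\le A/\ell.\tag{15}$$

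The two norms in (15) are at least $R/2$ by Lemma 2.2(b), so the tangents exist. The family $\mathcal A_i(\zeta)$ is $K$-Lipschitz and bounded at $\zeta$, and it does not depend on later choices.

Apply Lemma 2.4 with $\lambda=\delta$. For each $\zeta\in\mathcal B_i$ and each member of $\operatorname{Sel}(\mathcal A_i(\zeta),Y_i)$, fix a pair $(J,w)$ as in (15) that produces it. Let $N_{i+1}>N_i$ exceed all indices in these finitely many itineraries.

This completes the definition of $L$. By (14), $\mathcal A_{i+1}(\zeta)\subset\mathcal A_i(\zeta)$ for $\zeta\in\mathcal B_i$.

*Step 6. One end of a good itinerary has bounded index.* Let $\gamma$ be a good curve from $x$ to $y$ with itinerary $J$. Put $\xi=(x,y)$. For $1\le j\le m+1$ let $i_j$ be the least $i\ge0$ with $d(\xi,Y_i)\le s_j$. We claim that

$$\min\{k_1,k_r\}\le N_{i_{m+1}+1}.\tag{16}$$

Suppose not. Then $k_1$ and $k_r$ have level at least $i_{m+1}+2$. So (9) holds at both ends, and $\varphi_{k_1}(x),\varphi_{k_r}(y)\le s_{m+1}$. By (13),

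$$L(\gamma)\ge\Phi_J(\xi)+2\kappa s-2s_{m+1}-\delta.\tag{17}$$

Choose $\zeta\in\mathcal B_{i_1}$ with $\|\xi-\zeta\|\le2s_1\le s$. The tangent $f$ to $\Phi_J$ at $\zeta$ belongs to $\mathcal A_{i_m}(\zeta)$, and $f(\xi)\le\Phi_J(\xi)$ by convexity. Apply Lemma 2.4 to the subspaces $Y_{i_j}$ and the families $\mathcal A_{i_j}(\zeta)$. It gives $j\le m$ and a selected function $f'$. Let $(J',w')$ be the pair fixed for $f'$ at stage $i_j$.

All indices of $J'$ are at most $N_{i_j+1}$, so $w(J')\le w'$ by (14). Using (7), we obtain

$$\Phi_{J'}(\xi)\le f'(\xi)+\delta\le\Phi_J(\xi)+2\delta+(1+4K)\sigma s_j.\tag{18}$$

The first and last indices of $J'$ have level exactly $i_j+1$. By (15) and $d(\xi,Y_{i_j})\le s$, condition (9) holds at both ends of $J'$. Furthermore,

$$\psi_{i_j-1}(x)+\psi_{i_j-1}(y)\ge s_j/4.$$

This is clear if $i_j=0$. Otherwise, by the minimality of $i_j$, one of $x,y$ is farther than $s_j/2$ from $E_{N_{i_j-1}}$, and $h(s_j/2)\ge s_j/4$. Hence (12) gives

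$$d_L(x,y)\le\Phi_{J'}(\xi)+2\kappa s-\kappa s_j/4+\delta.$$

Together with (17), (18) and $s_{m+1}\le\sigma s_j$, this yields

$$d_L(x,y)\le L(\gamma)+4\delta+(3+4K)\sigma s_j-\kappa s_j/4\le L(\gamma)+4\delta-\kappa s_m/8=L(\gamma)-2\delta.$$

But $\gamma$ is a $\delta$-minimiser. This contradiction proves (16).

*Step 7. Compactness.* Let $Q\subset X$ be compact. Since $\bigcup E_k$ is dense and $\tau<s_{m+1}/4$, the number $i_{m+1}$ is bounded for $x,y\in Q+\tau B_X$. By (16), there is $N(Q)$ such that $\min\{k_1,k_r\}\le N(Q)$ for the itinerary of any good curve with ends in $Q+\tau B_X$.

Fix $x,y\in M_n$ and define compact sets

$$Q_0=\{x,y\},\qquad Q_{t+1}=Q_t\cup\bigcup_{k\le N(Q_t)}G_k.$$

Let $\gamma$ be a $\delta$-minimiser from $x$ to $y$. If it has stays, then the first or the last one belongs to an arc $G_k\subset Q_1$. Delete that stay together with the adjacent end piece. What remains is a good curve with one stay fewer and with ends in $Q_1+\tau B_X$.

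Repeating this, we see that every arc whose zone is met by $\gamma$ lies in $Q_t$, where $t=\lceil A/\ell\rceil$. Free subarcs have length at most $AR$, so $\gamma\subset Q_t+2AR\,B_X$. The set $Q_t$ does not depend on $\gamma$. Thus $\alpha(\Omega_L(x,y,\delta))\le2AR\le\eta$. □

## 4. Existence of solutions to (1)

**Proof of Theorem 1.1.** We use the notation of Section 2.1 also for $e^gF$. Let $U_n$ be the set of those $g\in BUC(M)$ for which there is $\delta>0$ with

$$\alpha\big(\Omega_{e^gF}(x,y,\delta)\big)\le1/n\qquad\text{for all }x,y\in M_n.$$

*The set $U_n$ is open.* Let $g\in U_n$, with constant $\delta$. The distance $d_{e^gF}$ is bounded on $M_n\times M_n$. So, for $g'$ close to $g$, each $\delta/2$-minimiser for $e^{g'}F$ with ends in $M_n$ is a $\delta$-minimiser for $e^gF$.

*The set $U_n$ is dense.* Let $g_0\in BUC(M)$ and $0<\varepsilon<1/3$. Put $F_0=e^{g_0}F$, and take $c_0>0$ with $F_0(x,v)\ge c_0\|v\|$. Let $\omega:X\to[0,1]$ be Lipschitz, of bounded support, and equal to $1$ on a large ball. Then

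$$\hat F(x,v)=\omega(x)F_0(x,v)+(1-\omega(x))c_0\|v\|$$

is a convex integrand. For $\|g\|_\infty\le1$, the 1-minimisers with ends in $M_n$, for either $e^gF_0$ or $e^g\hat F$, have lengths bounded independently of the ball. We take the ball large enough to contain them. The two problems then have the same $\delta$-minimisers with ends in $M_n$, for all $\delta\le1$.

Apply Lemma 2.1 to $\hat F$, and then Theorem 3.1. We get $\delta\in(0,1]$ and an integrand $L$ with $e^{-3\varepsilon}\hat F\le L\le e^{3\varepsilon}\hat F$ and $\alpha(\Omega_L(x,y,\delta))\le1/n$ for all $x,y\in M_n$. By Lemma 2.3 there is $g$ with $\|g\|_\infty\le3\varepsilon$ such that $H=e^g\hat F$ satisfies $|d_H-d_L|\le\lambda(1+d_L)$, where $\lambda$ is as small as we wish.

If $x,y\in M_n$ and $z\in\Omega_H(x,y,\delta/2)$, then $d_H(x,z)+d_H(z,y)\le d_H(x,y)+\delta/2$. These distances are bounded independently of $\lambda$. So, for small $\lambda$,

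$$d_L(x,z)+d_L(z,y)<d_L(x,y)+\delta,$$

which implies $z\in\Omega_L(x,y,\delta)$. Therefore $g_0+g\in U_n$.

By Baire's theorem, $\bigcap U_n$ is a dense $G_\delta$ set. Let $g$ belong to it, let $a,b\in M$, and let $(u_k)$ be a minimising sequence of constant speed curves for (1). These curves are equi-Lipschitz. For each $\delta>0$, all but finitely many of them lie in $\Omega_{e^gF}(a,b,\delta)$. As $a,b\in M_n$ for all large $n$, the union of their images is relatively compact.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $u$ in $M$. Along it, $u_k'\to u'$ weakly in the reflexive space $L^2([0,1],X)$. The functional $v\mapsto\int_0^1e^{g(u)}F(u,v)\,dt$ is convex and continuous on that space, hence weakly lower semicontinuous. Using the uniform continuity of $e^gF$ on bounded sets, we conclude that

$$\int_0^1e^{g(u)}F(u,u')\,dt\le\liminf_k\int_0^1e^{g(u_k)}F(u_k,u_k')\,dt.$$

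So $u$ solves (1). □

**Proof of Corollary 1.2.** Apply Theorem 1.1 to $M=X$ and $F(x,v)=\sqrt{f(x)+\varepsilon/2}\,\|v\|$, where $\|\cdot\|$ is the given norm. Choose $g$ from the dense $G_\delta$ set with $0\le2g\le\log(1+\varepsilon)$, and put $\tilde f=e^{2g}(f+\varepsilon/2)$. This function satisfies the stated bounds, and

$$\|u'\|^2+\tilde f(u)\ge2e^{g(u)}F(u,u'),$$

with equality when $\|u'\|^2=\tilde f(u)$. A solution of (1), reparametrised to have this speed, therefore solves the problem in (i).

For (ii), note that $\tilde f\ge\varepsilon/2$ away from the origin. So a trajectory of finite cost reaches the origin in finite time, and it costs at least $2d_{e^gF}(a,0)$. This value is attained by following a solution of (i) from $a$ to $0$, if $a\neq0$, and then resting at $0$. □
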